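# A LOWER BOUND FOR MULTIPLICATIVE MODELS WITH A HIDDEN STATE: STOCHASTIC DISCOUNT FACTOR AND LONG-RUN YIELD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Qiu and Otsu estimate functionals of a latent stochastic discount factor (SDF) at the root-$n$ rate, and propose to use them for the long-run decomposition of the SDF in an economy whose state is unobserved. We show that this rate does not carry over to the eigenvalue $\rho$ of the decomposition, and we find the exponent that replaces it. The SDF $\omega$ is bounded above and away from zero. The hidden chain may have any number of states, but returns aperiodically to a reference state, with a known bound on an exponential moment of order $a$ of the return time. Let $b=\log(\max\omega/\rho)$, and let $\Lambda(q)$ be the growth rate of the $q$-th moment of the compounded factor $\omega/\rho$. At every interior point of the model with $b<a$ and $\Lambda(2)>0$, the optimal length of a uniformly valid confidence interval is $n^{-1/q_*+o(1)}$. Here $q_*>2$ is the larger of $a/(a-b)$ and the root of $\Lambda(q)=(q-2)a$. When $b\le a/2$, observing the state would give the root-$n$ rate, yet the lower bound holds even if the SDF and the joint law of any fixed number of consecutive returns are known exactly.

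## 1. INTRODUCTION

1.1. **Motivation.** Qiu and Otsu (2022) study a positive weight $\omega$ that satisfies

$$\mathbb{E}[\omega(X)g(X)]=r. \tag{1}$$

For independent data they estimate $\omega$ uniformly, and its linear functionals at the rate $n^{-1/2}$, up to a bias term in the high dimensional case. (We follow the numbering of their working paper.) They expect similar results under weak dependence.

In their Example 1, an unobserved state $S_t$ drives the observed returns $X_t$, and $\omega(X_t)$ is the SDF. The functional they single out is $\mathbb{E}[\omega(X_t)s(X_t)s(X_{t+1})']$ for a basis $s$. It is meant as an input to Christensen's (2017) method for extracting the permanent and transitory components of the SDF. The central quantity of that decomposition is the eigenvalue

$$\rho=\limsup_{k\to\infty}\mathbb{E}[W_k]^{1/k},\qquad W_k=\prod_{t=0}^{k-1}\omega(X_t). \tag{2}$$

The long-run yield is $-\log\rho$ (Alvarez and Jermann, 2005, and Hansen and Scheinkman, 2009).

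This paper asks how well $\rho$ can be learned from returns by any method. The answer limits what better weights, richer bases or longer blocks can deliver in this application. It does not contradict the theorems of Qiu and Otsu.

**Example 1** (Independent returns)**.** Suppose the returns are in fact independent, and $\omega(X_t)$ equals $1/2$ or $3/2$ with equal probability. The researcher knows $\omega$ and the law of $(X_t,X_{t+1})$. She cannot exclude a hidden chain whose return time has a bounded exponential moment of order $a=1$. The best length of a valid interval for $\log\rho$ is then about $n^{-0.43}$. A larger $a$ brings the exponent closer to $1/2$, but no finite $a$ attains it. □

**Example 2** (Regime switching)**.** Suppose $X_t$ is drawn given a hidden regime $S_t$, and every regime moves to a reference regime with probability at least $1-\kappa$. Our model covers this case for any $a<\log(1/\kappa)$, uniformly in the number of regimes and assets. □

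1.2. **Methodology.** For the lower bound, we attach a hidden counter to the true economy. It advances during stretches of high discount factors and resets at random. When it reaches a level of order $\log n$, it changes the law of the returns briefly. Such histories carry great weight in (2), but an observer cannot tell whether the counter has survived. An opposite change, made at the same frequency regardless of history, restores the short-horizon distributions exactly.

For the upper bound, let $Z_k=\log W_k$ and $\bar M_P(k,y)=P\{Z_k>y\}$. Let $\hat M(k,y)$ be the frequency of this event over all windows of length $k$ in $X_0,\ldots,X_{n-1}$. With $\ell=\lceil a^{-1}\log n\rceil$, define

$$d(M_1,M_2)^2=\sum_{k=1}^{\ell}\int\left(\sqrt{M_1(k,y)}-\sqrt{M_2(k,y)}\right)^2dy.$$

Our interval $\hat I$ is the smallest closed interval containing

$$\left\{\log\rho(Q):\ Q\in\mathcal{P},\ d(\hat M,\bar M_Q)<n^{-1/2}(\log n)^2\right\}, \tag{3}$$

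where $\mathcal{P}$ is the model of Section 2. If the set is empty, put $\hat I=\{0\}$. The endpoints are measurable, since a countable dense set of pairs $(\bar M_Q,\log\rho(Q))$ gives the same interval.

The main step is to bound the length of $\hat I$. We multiply the difference between two economies by both of their renewal denominators. The product is small in two different norms, and interpolating between them gives the exponent.

Section 2 treats the observed state case and Section 3 the hidden state case. Section 4 returns to the information theoretic SDF. Proofs are in the Appendix.

1.3. **Related literature.** Christensen (2017) proves root-$n$ asymptotic normality for an estimator of $\rho$ when the state is observed. Lu and Stachurski (2026) study rare states in long-run pricing. Since $\log\rho$ is a scaled cumulant generating function, our problem is also related to estimation in large deviation theory (Duffy and Metcalfe, 2005, and Rohwer, Angeletti and Touchette, 2015). Those two papers analyze particular estimators. We know of no earlier optimal rate for $\rho$ with a hidden state.

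The closest work is Hu and Wager (2023), on off-policy evaluation in partially observed decision processes. They obtain a polynomial minimax rate slower than root-$n$, determined by worst-case overlap and mixing constants. The idea of a hidden state that remembers an unusual history appears there too. Our target is different, and our exponent is found separately at each economy. It depends on the whole moment function $\Lambda$, and one procedure attains it without knowing $\Lambda$.

The representation of eigenvalues by regeneration cycles is classical (Ney and Nummelin, 1987). So is the link between two-point bounds and optimal estimators or intervals (Donoho and Liu, 1991, and Low, 1997).

**Notation.** We write $\mathrm{TV}_n(P,Q)$ for the total variation distance between the laws of $(X_0,\ldots,X_{n-1})$, and $x\vee y=\max\{x,y\}$. Positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

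## 2. Observed state case

An *economy* is a stationary process in which, given the past, $(X_t,S_{t+1})$ is drawn from a kernel that depends only on $S_t$. The state space is standard Borel and may differ across economies. The observation $X_t$ lies in a fixed Borel set $\mathcal{X}$ of any dimension. Until Section 4, $\omega$ is known.

**Condition W.** The measurable function $\omega:\mathcal{X}\to(0,\infty)$ is bounded away from zero and attains a finite maximum $\bar\omega$. Let $R=\log(\bar\omega/\inf\omega)$.

**Condition R.** There is a state $o$ that is reached with probability one. Starting from $o$, the return time $\tau$ satisfies

$$\mathbb{E}_o[e^{a\tau}]\le A,\qquad P_o\{\tau=1\}\ge1/A. \tag{4}$$

Condition W follows from Condition D of Qiu and Otsu. Condition R is a quantitative form of geometric ergodicity. Fix $a>0$ and $A>e^a$, and let $\mathcal{P}$ be the set of economies satisfying it. We call $P$ *interior* if both inequalities in (4) are strict. Every economy with independent returns is interior, with a single state.

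For $P\in\mathcal{P}$, let $b=\log(\bar\omega/\rho)\ge0$. If $b<a$, let

$$q_2=\frac{a}{a-b}.$$

**Theorem 1.** Suppose Condition W holds, $P\in\mathcal{P}$ and $b<a$. If the visits to $o$ are observed, then $\log\rho$ can be estimated with error $O_p(n^{-1/(2\vee q_2)})$.

This elementary result is our benchmark. It gives the root-$n$ rate whenever $b\le a/2$, however large the state space is.

## 3. Hidden state case

Now only the returns are observed. Define

$$\Lambda(q)=\limsup_{k\to\infty}\frac1k\log\mathbb{E}[(W_k/\rho^k)^q].$$

This function is finite and convex, with $\Lambda(1)=0$. By Jensen's inequality, $\Lambda(q)/q$ is nondecreasing. Also $\Lambda(q')\le\Lambda(q)+(q'-q)b$ for $q'>q$. Hence, if $b<a$, the equation

$$\Lambda(q)=(q-2)a \tag{5}$$

has a unique root $q_1\ge2$, and

$$2+\frac{\Lambda(2)}{a}\le q_1\le2+\frac{\Lambda(2)}{a-b}. \tag{6}$$

Put $q_*=q_1\vee q_2$.

The lower bound assumes $\Lambda(2)>0$. To interpret this, note that $V=W_\tau/\rho^\tau$ is the growth of the permanent component of the SDF over one cycle from $o$ to $o$. If $b<a$ and $V$ is not constant, then $\Lambda(2)>0$ by Lemma 1.

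**Theorem 2.** Suppose Condition W holds and $P\in\mathcal{P}$ is interior.

**(i):** If $b<a$ and $\Lambda(2)>0$, then for every $q\in(0,q_*)$ there are $P_n\in\mathcal{P}$ such that

$$\mathrm{TV}_n(P,P_n)\to0,\qquad n^{1/q}\{\log\rho(P_n)-\log\rho(P)\}\to\infty. \tag{7}$$

**(ii):** Suppose in addition that $q_1>q_2$, which is automatic if $b\le a/2$. For any fixed $m\ge1$, the $P_n$ in (i) can be chosen so that $(X_0,\ldots,X_m)$ has exactly the same law under $P_n$ and $P$.

**(iii):** If $b>a$, there are $P_n\in\mathcal{P}$ with $\mathrm{TV}_n(P,P_n)\to0$ and $\liminf\rho(P_n)>\rho(P)$.

By (7), every estimator of $\log\rho$ errs by more than $n^{-1/q}$ with probability at least $1/2-o(1)$, under either $P$ or $P_n$. Likewise, an interval with coverage $0.95$ throughout $\mathcal{P}$ contains both values with $P$-probability at least $0.9-o(1)$. So it is longer than $n^{-1/q}$ at $P$ itself. Since $q_*>2$, the root-$n$ rate is missed by a power of $n$.

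In part (ii), the two economies share the SDF, the moments (1) for every $g$, and the matrices $\mathbb{E}[\omega(X_t)s(X_t)s(X_{t+1})']$ for every $s$. Knowing all of these exactly does not remove the bound. In particular, no fixed number of lags identifies $\rho$. If $P$ has finitely many states and $\omega(X_t)$ takes finitely many values, our $P_n$ has only $O(\log n)$ states.

The next theorem shows that $q_*$ is the right exponent.

**Theorem 3.** Suppose Condition W holds.

**(i):** For every $P\in\mathcal{P}$, we have $P\{\log\rho(P)\in\hat I\}\ge1-C/\log n$, where $C$ depends only on $(a,A,R)$.

**(ii):** Let $q\ge2$ and $B\ge1$, and suppose $P\in\mathcal{P}$ satisfies

$$b\le a(1-1/q),\qquad\mathbb{E}[(W_k/\rho^k)^q]\le Be^{(q-2)ak}\quad\text{for all }k. \tag{8}$$

Then for $n\ge n_0$, with probability at least $1-C/\log n$,

$$\mathrm{length}(\hat I)\le Cn^{-1/q}(\log n)^6.$$

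Here $n_0$ and $C$ depend only on $(a,A,R,q,B)$.

If $b<a$, then (8) holds with some $B$ for every $q>q_*$, because $q>q_2$ and $\Lambda(q)<(q-2)a$. So the interval (3) has the optimal length $n^{-1/q_*+o(1)}$ simultaneously at all economies covered by Theorem 2 (i). Its midpoint attains this rate under $P$, and under any sequence $P_n\in\mathcal{P}$ with $\mathrm{TV}_n(P,P_n)\to0$.

Balancing a truncation bias $e^{-(a-b)k}$ against a standard error $e^{k\Lambda(2)/2}n^{-1/2}$ would suggest the right side of (6). That guess is not sharp: for independent returns with nonconstant $\omega(X_t)$, the inequality is strict.

The interval needs $a$ and $A$, and we do not claim that it is easy to compute. We do not determine the factor $n^{o(1)}$ or treat the boundary $b=a$. The lower bound concerns a model with no fixed bound on the number of states or on transition densities. Such restrictions may allow faster rates.

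## 4. Theoretical application: Information theoretic SDF

Asset pricing theory gives the conditional restriction

$$\mathbb{E}[\omega(X_t)g(X_t)\mid S_t]=r, \tag{9}$$

which is stronger than (1). The vector $g$ may include the return on a one-period bond. We now show when the lower bound survives (9).

Let $\sigma=\min\{t\ge0:S_t=o\}$ and $\phi(s)=\mathbb{E}_s[W_\sigma/\rho^\sigma]$. For $b<a$, Lemma 1 shows that $\phi$ is an eigenfunction of the pricing operator with eigenvalue $\rho$. Thus $R_\infty=\phi(S_1)/\{\rho\phi(S_0)\}$ is the usual expression for the return on a bond of infinite maturity.

**Corollary 1.** Under the assumptions of Theorem 2 (ii), suppose $P$ satisfies (9) for a finite vector $g$ of bounded functions. Suppose also that, given $S_0=o$, the return $R_\infty$ is not almost surely a linear combination of $1/\omega(X_0)$ and the entries of $g(X_0)$. Then the $P_n$ in Theorem 2 (ii) can be chosen to satisfy (9).

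Some such condition is needed. If $R_\infty$ were observed, then $\log\rho=-\mathbb{E}[\log R_\infty]$ would be an ordinary mean.

Consider the setting of Qiu and Otsu. The excess returns are independent, their support is a product of nondegenerate compact intervals, $\omega(x)=\exp(\lambda_0+\lambda'x)$ with $\lambda\ne0$, and $\mathbb{E}[\omega(X)X]=0$. Then $R_\infty$ is a nonzero constant, which is not a linear combination of $1/\omega(x)$ and the entries of $x$. For every $a\ge2b$, Corollary 1 applies, and $q_*$ solves

$$\mathbb{E}[\omega(X)^q]=e^{(q-2)a}\,\mathbb{E}[\omega(X)]^q.$$

Finally, we allow $\omega$ to be estimated.

**Corollary 2.** Suppose Condition W holds, $P\in\mathcal{P}$ and $b<a$. From a sample of size $3n$, compute $\hat\omega$ on the first third, and suppose that $\sup_x|\log\hat\omega(x)-\log\omega(x)|\le\delta_n\to0$ with probability tending to one. Compute (3) with $\hat\omega$ on the last third, and widen it by $\delta_n$ on each side. The result contains $\log\rho$ with probability tending to one, and its length is $O_p(n^{-1/q}+\delta_n)$ for every $q>q_*$.

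Theorems 1 and 3 of Qiu and Otsu supply such estimators for independent data. Once $\delta_n=O(n^{-1/q_*})$, a better estimator of the SDF cannot improve the exponent at the economies of Theorem 2 (i).

## Appendix A. Proofs for observed state case

**Notation.** A *cycle* is the path of states and returns between successive visits to $o$. Cycles are independent and identically distributed. By Jensen's inequality, $\mathbb{E}_o\tau\le a^{-1}\log A$. Put

$$\Phi_P(x)=\mathbb{E}_o[e^{Z_\tau-x\tau}].$$

Dividing $\omega$ by a constant shifts $\log\rho$ equally in all economies and leaves $d$ unchanged. When $P$ is the economy under study, we may therefore normalize $\rho(P)=1$, so that $\bar\omega=e^b$ and $V=e^{Z_\tau}$.

We use measures on $\{0,1,\ldots\}\times\mathbb{R}$, and call the first coordinate the *level*. At level $k$, define

$$M=P\{Z_k\in\cdot\},\qquad F=P_o\{\tau=k,Z_k\in\cdot\},\qquad T=P_o\{\tau>k,Z_k\in\cdot\},$$

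$$H=P\{\sigma=k,Z_k\in\cdot\},\qquad N=P\{\sigma>k,Z_k\in\cdot\}.$$

All are supported on $I_k=[k\log\inf\omega,\ k\log\bar\omega]$. Since $P\{\sigma=k\}=P_o\{\tau>k\}/\mathbb{E}_o\tau$, each of $F,T,H,N$ has mass at most $Ce^{-ak}$ at level $k$. Splitting a path at its first and last visits to $o$ gives

$$M=N+H*\sum_{i\ge0}F^{*i}*T. \tag{10}$$

At level zero, $H$ has mass $1/\mathbb{E}_o\tau\ge c$ and $T$ has mass one. Hence

$$M\ge c\sum_{i\ge0}F^{*i}\ge cF. \tag{11}$$

A.1. **Proof of Theorem 1.** With probability tending to one, the sample contains $n'=\lfloor na/(2\log A)\rfloor$ complete cycles. Let $\tau_i$ and $Z_{(i)}$ be their lengths and log discount factors. Let $\hat x$ solve $\sum_{i\le n'}e^{Z_{(i)}-x\tau_i}=n'$.

Normalize $\rho=1$. Since $\tau_i\ge1$, we have $|\hat x|\le|\log\bar V|$, where $\bar V$ is the average of the $e^{Z_{(i)}}$. Lemma 1 gives $\mathbb{E}_oV=1$. For $v=\min\{2,a/b\}$, (4) gives $\mathbb{E}_oV^v\le A$.

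For independent centered variables and $1\le v\le2$, von Bahr and Esseen (1965) show that $\mathbb{E}|\sum\xi_i|^v\le2\sum\mathbb{E}|\xi_i|^v$. Thus $\bar V-1=O_p(n^{1/v-1})$, and $1-1/v=1/(2\vee q_2)$.

### A.2. **Lemmas.**

**Lemma 1.** Let Condition W hold and $P,Q\in\mathcal{P}$.

**(i):** If $\Phi_Q(x)\ge1$, then $\log\rho(Q)\ge x$. For $x>\log\bar\omega-a$, we have $x=\log\rho(Q)$ if and only if $\Phi_Q(x)=1$.

In the remaining parts, suppose $\rho(P)=1$ and $b<a$.

**(ii):** If $|\log\Phi_Q(0)|<a-b$, then $|\log\rho(Q)|\le|\log\Phi_Q(0)|$. If $\Phi_Q(0)\ge1$, then $\log\rho(Q)\ge c\{\Phi_Q(0)-1\}$, with $c$ independent of $Q$.

**(iii):** If $2\vee q_2\le q<q_1$, then $\mathbb{E}_o[e^{-(q-2)a\tau}V^q]>1$.

**(iv):** If $V$ is not constant, then $\Lambda(2)>0$.

**Lemma 2.** Let $\pi$ be the stationary law of the state. Uniformly over $\mathcal{P}$,

$$\|P_o\{S_t\in\cdot\}-\pi\|_{\mathrm{TV}}+\int\|P_s\{S_t\in\cdot\}-\pi\|_{\mathrm{TV}}\,\pi(ds)\le Ce^{-ct}.$$

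**Proof of Lemma 1 (i).** The series $\sum_ke^{-xk}\mathbb{E}_QW_k$ converges for $x>\log\rho(Q)$ and diverges for $x<\log\rho(Q)$. By (11), it diverges if $\Phi_Q(x)\ge1$.

For $x>\log\bar\omega-a$, the function $e^{y-xk}$ is integrable under $F,T,H,N$. By (10), the series then converges exactly when $\Phi_Q(x)<1$. On this half-line, $\Phi_Q$ is continuous and strictly decreasing. The claim follows.

**Proof of Lemma 1 (ii).** Since $\tau\ge1$, we have $\Phi_Q(x)\le e^{-x}\Phi_Q(0)$ for $x\ge0$, and the reverse inequality for $x\le0$. In both cases of the statement, $\Phi_Q(x)=1$ therefore has a root between $0$ and $\log\Phi_Q(0)$. By (i), this root is $\log\rho(Q)$.

For the last claim, use $\Phi_Q(x)\ge\Phi_Q(0)-x\mathbb{E}_o[\tau e^{b\tau}]$ for $x\ge0$. The expectation, taken under $Q$, is bounded because of (4).

**Proof of Lemma 1 (iii).** Suppose the expectation is at most one, and take $x>(q-2)a$. The integral of $e^{qy-xk}$ under $F$ is less than one. Its integrals under $T,H,N$ are finite, since

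$$qb-x-a<a-q(a-b)\le0.$$

By (10), $\sum_ke^{-xk}\mathbb{E}W_k^q<\infty$. Hence $\Lambda(q)\le(q-2)a$, which contradicts $q<q_1$.

**Proof of Lemma 1 (iv).** Since $\mathbb{E}_oV=1$, we have $\mathbb{E}_o[e^{-x\tau}V^2]>1$ for some $x>0$. By (11), $\sum_ke^{-xk}\mathbb{E}W_k^2=\infty$, so $\Lambda(2)\ge x$.

**Proof of Lemma 2.** Let $u_t=P_o\{S_t=o\}$. The quantitative form of Kendall's theorem (Baxendale, 2005, Theorem 3.2) states that (4) implies $|u_t-1/\mathbb{E}_o\tau|\le Ce^{-ct}$, with constants depending only on $(a,A)$. Now compare

$$P_o\{S_t\in\cdot\}=\sum_{k\le t}u_{t-k}P_o\{\tau>k,S_k\in\cdot\},\qquad\pi=\frac{1}{\mathbb{E}_o\tau}\sum_{k\ge0}P_o\{\tau>k,S_k\in\cdot\}.$$

This bounds the first term. For the second, condition on $\sigma$ and use $P\{\sigma>t/2\}\le Ce^{-at/2}$.

## Appendix B. Proofs for hidden state case

B.1. **Proof of Theorem 2.** Normalize $\rho(P)=1$. In (i) and (ii), it suffices to treat $q$ close to $q_*$.

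**Case (I) $q_1>q_2$.** By (6), we may fix $q$ with $2\vee q_2<q<q_1$. Fix $m\ge1$ as well. A cycle drawn from its law under $P$ is called *ordinary*.

By Lemma 1 (iii), $V$ is not constant. So there is a function $f$ of a cycle with

$$|f|\le1/2,\qquad\mathbb{E}_of=0,\qquad\chi:=\mathbb{E}_o[fV]>0. \tag{12}$$

For example, take half of the centered indicator of $\{V>1\}$.

*Step 1: choice of a block event.* By Lemma 1 (iii), there is $t_0$ such that

$$\vartheta:=\mathbb{E}_o[e^{-(q-2)a\tau}V^q;\ \tau\le t_0]>1.$$

Take a block of $L$ independent ordinary cycles. When all have length at most $t_0$, the total length and the integer part of the total log discount factor take at most $CL^2$ pairs of values. So there is a pair $(D,y)$ for which the event

$$\mathcal{E}=\{\text{total length}=D,\ \text{total log discount factor}\ge y\}$$

has a probability $p$ with $pe^{qy-(q-2)aD}\ge\vartheta^Le^{-q}/(CL^2)$. Fix $L$ so large that the right side is at least $2^q$.

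Put $\alpha=e^{-aD}/2$. Since $y\le bD$ and $q(a-b)\ge a$, we obtain

$$p\ge2\alpha,\qquad(\alpha e^y)^q\ge4\alpha^2/p,\qquad e^y>1. \tag{13}$$

Let $\beta=\alpha/p\le1/2$. Let $j$ be the smallest integer with $(2\alpha^2/p)^j\le1/n$. Then $j$ is of order $\log n$, and

$$n(\alpha^2/p)^j\le2^{-j}\to0,\qquad n(\alpha e^y)^{jq}\ge c2^j\to\infty. \tag{14}$$

*Step 2: the economy $P_n$.* A *positive packet* consists of $m$ ordinary cycles followed by one cycle with density $1+f$ relative to the ordinary law. A *negative packet* uses $1-f$ instead. For a small fixed $\eta>0$, form an *episode* in one of three ways.

- With probability $\eta$, draw successive blocks of $L$ ordinary cycles. A block succeeds if it lies in $\mathcal{E}$ and an independent coin with success probability $\beta$ also succeeds. Stop at the first failure. After $j$ successes, append a positive packet and stop.
- With probability $\eta\alpha^j$, draw a negative packet.
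- Otherwise, draw one ordinary cycle.

Let $P_n$ be the stationary concatenation of independent episodes. Its state is the original state together with the progress of the current episode. Its reference state is the boundary between episodes. Within a block, the elapsed time and discount factor need to be recorded only until the time exceeds $D$. This gives the count of states claimed after Theorem 2.

A block succeeds with probability $\alpha$ and then has length $D$. Since $\alpha e^{aD}=1/2$, the episode length $\tau_n$ satisfies

$$\mathbb{E}[e^{a\tau_n}]\le\mathbb{E}_o[e^{a\tau}]+\eta(2A^L+3A^{m+1}),\qquad\Pr\{\tau_n=1\}\ge(1-2\eta)P_o\{\tau=1\}.$$

As $P$ is interior, a small $\eta$ gives $P_n\in\mathcal{P}$ for all $n$.

*Step 3: separation of the eigenvalues.* Products of $V$ over ordinary cycles form a martingale with mean one. The number of cycles in an episode is a bounded stopping time. With $f=0$, we would therefore have $\Phi_{P_n}(0)=1$. Adding the effect of the last cycle of each packet gives

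$$\Phi_{P_n}(0)-1\ge\eta\chi\{(\alpha e^y)^j-\alpha^j\}.$$

Lemma 1 (ii), (13) and (14) now imply $n^{1/q}\log\rho(P_n)\to\infty$.

*Step 4: total variation.* Start both economies at their reference states. Reveal the successive cycles $c_1,c_2,\ldots$, but not the episode boundaries, episode types or coins. All densities below are relative to independent ordinary cycles.

Under $P_n$, the conditional density of $c_i$ given the earlier cycles is

$$1+(\pi_i^+-\pi_i^-)f(c_i),$$

where $\pi_i^\pm$ is the conditional probability that $c_i$ ends a positive or negative packet.

We first note that the first $jL+m$ cycles after an episode boundary have density at least $1/2$ for large $n$. To see this, assign an independent episode type to each index in advance, to be used if an episode starts there. With probability at least $1-(jL+m)\eta\alpha^j\ge1/2$, none of these $jL+m$ types is a negative packet. Given such types, all $jL+m$ cycles are ordinary, because a positive packet cannot end so early.

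For $c_i$ to end a positive packet, an episode must start at $i'=i-jL-m\ge1$. The $j$ blocks starting there must also lie in $\mathcal{E}$, an event we call $\mathcal{E}_i$. Let $h$ be the joint density of $(c_1,\ldots,c_{i'-1})$ and the event that an episode starts at $i'$.

The joint density of $(c_1,\ldots,c_{i-1})$ and the event that $c_i$ ends a positive packet is $h\eta\beta^j\mathbb{I}\{\mathcal{E}_i\}$. The marginal density of these cycles is at least $h/2$. The same argument applies to negative packets, so

$$\pi_i^+\le2\beta^j\mathbb{I}\{\mathcal{E}_i\},\qquad\pi_i^-\le2\alpha^j.$$

Under $P$, the event $\mathcal{E}_i$ has probability $p^j$. Therefore

$$\mathbb{E}_P[(\pi_i^+-\pi_i^-)^2]\le8(\alpha^2/p)^j.$$

Use $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, together with (12) and the chain rule. The Kullback-Leibler divergence $\mathrm{KL}(P\|P_n)$ for the first $2n$ cycles is at most $Cn(\alpha^2/p)^j$, which tends to zero by (14).

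These cycles determine $X_n,\ldots,X_{2n-1}$. By Lemma 2, the law of this stretch is within $Ce^{-cn}$ of its stationary law in both economies. Pinsker's inequality gives $\mathrm{TV}_n(P,P_n)\to0$.

*Step 5: equality of the short-horizon laws.* Fix a bounded function of $m+1$ consecutive returns. Let $\Xi(c_i,\ldots,c_{i+m})$ be its sum over the windows that start in $c_i$. Then $|\Xi|$ is at most a constant times the length of $c_i$.

In either economy, the averages of $\Xi$ over $i$ converge almost surely and in mean to a constant. The stationary mean of the function is this constant divided by the average cycle length. The cycle length is itself a special case of $\Xi$. So it suffices to show that the Cesàro limit of $\mathbb{E}_{P_n}\Xi(c_i,\ldots,c_{i+m})$ is $\mathbb{E}_P\Xi$.

For $0\le l\le m$, let $\Xi_l$ be the conditional expectation of $\Xi$ under $P$ given its first $l+1$ arguments. Let $\Xi_{-1}=\mathbb{E}_P\Xi$. Under $P_n$, the increment $\Xi_l-\Xi_{l-1}$ has conditional mean zero unless $c_{i+l}$ ends a packet. If it does, the preceding $l$ cycles are fresh ordinary draws within that packet. Hence

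$$\mathbb{E}_{P_n}[(\Xi_l-\Xi_{l-1})(c_i,\ldots,c_{i+l})]=(r_{i+l}^+-r_{i+l}^-)\,\mathbb{E}_P[f(c_{l+1})\Xi_l(c_1,\ldots,c_{l+1})],$$

where $r_i^\pm$ is the probability that $c_i$ ends a positive or negative packet. Each kind of packet occurs with probability $\eta\alpha^j$ per episode. So $r_i^+-r_i^-$ has Cesàro limit zero. Summing over $l$ proves (ii).

**Case (II) $q_1\le q_2$, or $b>a$.** Let $k=\lceil a^{-1}\log(n\log n)\rceil$. With probability $\eta e^{-ak}$, replace a cycle by $k$ repetitions of a return at which $\omega=\bar\omega$. For small fixed $\eta$, the resulting $P_n$ lies in $\mathcal{P}$. Coupling the first $2n$ cycles and applying Lemma 2 gives

$$\mathrm{TV}_n(P,P_n)\le2n\eta e^{-ak}+Ce^{-cn}\to0.$$

If $q_1\le q_2$, then $0<b<a$ and

$$\Phi_{P_n}(0)-1=\eta e^{-ak}(e^{bk}-1)\ge c(n\log n)^{-1/q_2}.$$

Lemma 1 (ii) completes the proof of (i).

If $b>a$, take $x=(b-a)/2$. Then $\Phi_{P_n}(x)\ge\eta e^{xk}\ge1$ for large $n$, and Lemma 1 (i) proves (iii).

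B.2. **Proof of Theorem 3.** Fix $k\le\ell$ and $y$, and write $\bar M=\bar M_P(k,y)$. Consider the indicators of two windows whose starting dates differ by $t$. Their covariance is at most $\bar M$ in absolute value. By Lemma 2, it is also at most $Ce^{-c(t-k)}$ for $t\ge k$. Thus

$$\mathrm{Var}(\hat M)\le C(\bar M\log n+n^{-1})/n.$$

If $\bar M\ge1/n$, use $(\sqrt{\hat M}-\sqrt{\bar M})^2\le(\hat M-\bar M)^2/\bar M$. Otherwise, bound the left side by $\hat M+\bar M$. In both cases its mean is at most $C(\log n)/n$.

The integrand in $d$ vanishes outside $I_k$, which has length $kR$. So $\mathbb{E}[d(\hat M,\bar M_P)^2]\le C(\log n)^3/n$. By Markov's inequality,

$$d(\hat M,\bar M_P)<n^{-1/2}(\log n)^2$$

with probability at least $1-C/\log n$. This proves (i).

On this event, every $Q$ in (3) satisfies $d(\bar M_P,\bar M_Q)\le2n^{-1/2}(\log n)^2$. Lemma 3 then proves (ii).

B.3. **Proof of Corollary 1.** Given $S_0=o$, we have $\mathbb{E}_o[V\mid X_0,S_1]=\omega(X_0)R_\infty$. By assumption, this integrable variable lies outside the finite dimensional span of $1$ and the entries of $\omega(X_0)g(X_0)$.

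The Hahn-Banach theorem gives a bounded function $f(X_0,S_1)$ that is orthogonal to this span and has $\mathbb{E}_o[fV]>0$. After rescaling, it satisfies (12).

Use this $f$ in Step 2. Given the state of $P_n$, the next return and original state follow either the original kernel or the kernel at $o$ multiplied by $1\pm f$. All of these kernels satisfy (9).

B.4. **Proof of Corollary 2.** By Lemma 2, the joint law of the first and last thirds is within $Ce^{-cn}$ of the product law. We may therefore treat $\hat\omega$ as fixed, with $\sup|\log\hat\omega-\log\omega|\le\delta_n$.

Replacing $\omega$ by $\hat\omega$ changes $\log\rho$ by at most $\delta_n$, and $b$ and $R$ by at most $2\delta_n$. It multiplies the $q'$-th moment of $W_k/\rho^k$ by at most $e^{2q'\delta_nk}$.

Take $q'\in(q_*,q)$. The inequalities $b<a(1-1/q')$ and $\Lambda(q')<(q'-2)a$ are strict. So (8) holds for $\hat\omega$, with exponent $q'$ and a fixed $B$, for large $n$. Now apply Theorem 3. Its proof uses only an upper bound on $R$ and does not need the maximum in Condition W to be attained.

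### B.5. **Lemma.**

**Lemma 3.** Let $P$ satisfy the assumptions of Theorem 3 (ii), and put $\varepsilon=2n^{-1/2}(\log n)^2$. For $n\ge n_0$, every $Q\in\mathcal{P}$ with $d(\bar M_P,\bar M_Q)\le\varepsilon$ satisfies

$$|\log\rho(Q)-\log\rho(P)|\le C\ell^4\varepsilon^{2/q}.$$

**Proof of Lemma 3.** Normalize $\rho(P)=1$. Measures without a subscript belong to $P$. Let $1$ denote the unit mass at the origin.

*Step 1: clearing the denominators.* Define the signed measure

$$G=(M-M_Q)*(1-F)*(1-F_Q).$$

By (10),

$$G=(N-N_Q)*(1-F)*(1-F_Q)+H*T*(1-F_Q)-H_Q*T_Q*(1-F). \tag{15}$$

Hence the total variation of $G$ at level $k$ is at most $C(k+1)^2e^{-ak}$.

Integrate $e^y$ against (15). All integrals converge, since $y\le bk$ and $a-b\ge a/q$. The first and third terms vanish because $\Phi_P(0)=1$. The level zero masses of $H$ and $T$ then give

$$|1-\Phi_Q(0)|\le C\left|\int e^y\,dG\right|. \tag{16}$$

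Levels above $\ell$ contribute at most $C\ell^2n^{-1/q}$ to this integral.

Let $\bar G(k,y)$ be the signed mass of $(y,\infty)$ at level $k$. With $\Delta=\bar M_P-\bar M_Q$,

$$\bar G=\Delta*(1-F)*(1-F_Q).$$

Both $\Delta$ and $\bar G$ vanish at level zero and outside $I_k$. Write

$$\langle h\rangle=\sum_{k=1}^{\ell}\int_{I_k}h(k,y)\,dy,$$

and note that this domain has total measure at most $R\ell^2$. By Fubini's theorem, levels up to $\ell$ contribute $\langle e^y\bar G\rangle$ to the integral in (16). From now on, all measures are restricted to these levels. We already know that

$$|\bar G(k,y)|\le C\ell^2e^{-ak}. \tag{17}$$

*Step 2: a second bound on $\bar G$.* Put

$$u=\sqrt{\bar M_P}-\sqrt{\bar M_Q},\qquad w(k,y)=\exp\{(qy-(q-2)ak)/2\}.$$

By assumption, $\langle u^2\rangle\le\varepsilon^2$. Markov's inequality and (8) give $w^2\bar M_P\le B$. Also,

$$|\Delta|\le2|u|\sqrt{\bar M_P}+u^2.$$

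By (11) and (8), $\int w^2\,dF\le C\ell$, and so $\int w\,dF\le C\ell$.

No moment condition is assumed for $Q$. However, (11) bounds the tail function of $F_Q$:

$$\bar F_Q\le C\bar M_Q\le C(\bar M_P+u^2)\le C(w^{-2}+u^2). \tag{18}$$

Split $F_Q=F_1+F_2$, where $F_2$ is the restriction to $\{w>1/\varepsilon\}$. Let $y_k$ solve $w(k,y_k)=1/\varepsilon$. Integrating (18) over $[y_k-1,y_k]$ and summing over $k$ shows that $F_2$ has mass at most $C\ell\varepsilon^2$.

At the left endpoint of $I_k$, we have $w\le1$. Integration by parts and (18) therefore give

$$\int w^2\,dF_1\le1+q\left\langle w^2\bar F_Q\,\mathbb{I}\{w\le1/\varepsilon\}\right\rangle\le1+C\langle1+\varepsilon^{-2}u^2\rangle\le C\ell^2.$$

Hence $\int w\,dF_1\le C\ell$.

It follows that $|\bar G|\le G_1+G_2$, where

$$G_1=\left(2|u|\sqrt{\bar M_P}\right)*(1+F)*(1+F_1),$$

$$G_2=u^2*(1+F)*(1+F_1)+|\Delta|*(1+F)*F_2.$$

The weight $w$ is multiplicative under convolution. Moreover, $\langle|u|\rangle\le C\ell\varepsilon$ and $|\Delta|\le1$. Thus

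$$\langle wG_1\rangle\le C\ell^3\varepsilon,\qquad\langle G_2\rangle\le C\ell^3\varepsilon^2. \tag{19}$$

*Step 3: interpolation.* By the definition of $w$ and the first inequality in (8),

$$e^ye^{-ak(1-2/q)}=w^{2/q},\qquad e^ye^{-ak(1-1/q)}\le1\quad\text{on }I_k.$$

Combine (17) with $|\bar G|\le G_1+G_2$. Use $\min\{x,z\}\le x^{1-t}z^t$, with $t=2/q$ for $G_1$ and $t=1/q$ for $G_2$. This gives

$$e^y|\bar G|\le C\ell^{2(1-2/q)}(wG_1)^{2/q}+C\ell^{2(1-1/q)}G_2^{1/q}.$$

Hölder's inequality and (19) yield $\langle e^y|\bar G|\rangle\le C\ell^4\varepsilon^{2/q}$. By (16),

$$|1-\Phi_Q(0)|\le C\ell^4\varepsilon^{2/q}.$$

The right side tends to zero, so Lemma 1 (ii) completes the proof.
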